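# What Does It Cost to Learn Where to Query?

Claude

*Autonomous unpublished manuscript*

## Abstract

A selector chooses among fixed prediction rules by buying labels from $S$ strata, and each label scores every rule. The information lower bound for this task is $T\log(1/\delta)$ to leading order, where $T$ is the characteristic time and $\delta$ is the error probability. Zhang et al. (2026) approach this bound for a fixed number of strata and class probabilities away from zero, when $\delta$ vanishes before the accuracy gap $\Delta$. We remove these restrictions. One finite-sample bound covers every label distribution, gap and confidence level. Its leading term is $(1+\epsilon)T\ell$, where $\ell=\log(1/\delta)+\log\log(e/\Delta)$, and neither part of this term can be reduced. The remainder does not involve the number of classes and is polylogarithmic in the number of rules. We also determine the cost of many strata. For two rules that disagree on $S$ equally weighted strata, the minimax number of labels has order
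$$
\min\big\{TL+S+(STL^2/\Delta^2)^{1/3},\ L/\Delta^2\big\},\qquad L=\log(1/\delta).
$$
The information bound therefore fails by an unbounded factor when informative strata are hard to find, and our procedure attains the correct rate.

## 1 Introduction

Choosing a test-time intervention requires labels, and some labels are more useful than others. Zhang et al. (2026) group inputs into strata according to what the candidate rules predict. A selector decides which stratum to query and when to stop. Their Theorem 2 gives an information lower bound and a procedure that approaches it in an ordered limit: the error probability tends to zero first, and the accuracy gap second. They note that their argument does not cover the two shrinking together. It also keeps the number of strata fixed, although their CIFAR-100-C batches of 64 images contain about 60 strata.

A small example shows what the ordered limit hides. Two candidates are nearly tied. Most strata always return the same label, while a few occasionally return a different one. A selector that knows the noisy strata can concentrate its queries there. The information bound describes this selector. A real selector must either wait for rare labels to reveal those strata or spread its queries over all of them. As the error probability tends to zero, the search becomes negligible. At a fixed error probability, it can be almost the entire cost.

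We determine this cost. Theorem 1 bounds the expected number of labels for every problem at every confidence level, with the information constant in the leading term. Theorem 2 gives a matching lower bound for the dependence on the number of strata, which includes a cube-root term. Theorem 3 shows that the leading term is sharp when the gap and the error probability vanish together. Appendix F discusses earlier work and the origin of the techniques.

## 2 Selection from shared labels

### 2.1 The identification problem

We use the model of Zhang et al. (2026, Appendix B). There are $S$ strata, $C$ classes and $K\ge2$ candidates. Candidate $a$ predicts class $p_{sa}$ on stratum $s$, and no two candidates agree on every stratum. The known weights $w_s>0$ sum to one. Querying stratum $s$ returns a fresh label from an unknown distribution $\theta_s$, whose probabilities may be zero. The accuracy of $a$ is $A_a=\sum_s w_s\theta_{s,p_{sa}}$.

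When the best candidate $*$ is unique, put $\Delta_a=A_*-A_a$ and $\Delta(\theta)=\min_{a\ne*}\Delta_a$. Let $\delta\in(0,1/2)$. A procedure is *uniformly $\delta$-correct* if, at every such $\theta$, it stops almost surely and returns $*$ with probability at least $1-\delta$. Its number of labels is $\tau$.

### 2.2 The information bound

An *allocation* $q$ is a probability vector on the strata. Let $\operatorname{Alt}(\theta)$ contain the distributions whose unique best candidate is not $*$. The *characteristic time* is defined by
$$
\frac1{T^*(\theta)}=\sup_q\inf_{\lambda\in\operatorname{Alt}(\theta)}\sum_s q_s\operatorname{KL}(\theta_s\Vert\lambda_s).
$$
Every uniformly $\delta$-correct procedure satisfies
$$
\mathbb E_\theta\tau\ge T^*(\theta)\operatorname{kl}(1-\delta,\delta),\tag{1}
$$
where $\operatorname{kl}$ is the binary divergence (Garivier and Kaufmann, 2016; Zhang et al., 2026, Theorem 2). The earlier upper bound matches (1) in the ordered limit under further conditions. Class probabilities and query fractions must stay away from zero, and every stratum must separate $*$ from some close rival.

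We abbreviate $T=T^*(\theta)$ and $\Delta=\Delta(\theta)$, and write
$$
L=\log(1/\delta),\qquad \ell=L+\log\log(e/\Delta).
$$
Lemma 1 shows that $1\le T\le2/\Delta^2$.

## 3 The labels needed at finite confidence

### 3.1 One bound for every gap and confidence level

**Theorem 1 (Uniform label complexity).** *There is an absolute constant $c$ with the following property. Let $\epsilon\in(0,1/2]$ and $\kappa=(\epsilon^{-1}\log 2K)^c$. For all predictions, weights and $\delta$, there is a uniformly $\delta$-correct procedure such that, at every $\theta$ with a unique best candidate,*
$$
\mathbb E_\theta\tau\le\min\Big\{(1+\epsilon)\,T\ell+\kappa R,\ \ \frac{\kappa\,\ell}{\Delta^2}\Big\},
$$
*where*
$$
R=\min\Big\{TS\log(2S),\ \ T+S+\frac{\ell}{\Delta}+\Big(\frac{ST\ell^2}{\Delta^2}\Big)^{1/3}\Big\}.
$$

The procedure is not given $T$ or $\Delta$. The bound does not involve the number of classes, the smallest weight or the smallest class probability. The first entry of $R$ is useful for few strata and the second for many.

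**Corollary 1 (Joint limits).** *Fix $K$.*

*(a) Fix $S$. As $\delta\to0$, suitable procedures satisfy $\mathbb E_\theta\tau\le(1+O(L^{-1/(c+1)}))\,T\ell$, uniformly over distributions, weights, predictions and numbers of classes.*

*(b) Consider any sequence of problems and error levels with $\ell\to\infty$, $T\Delta\to\infty$ and $S=o(\ell T^2\Delta^2)$. Then the procedure of Theorem 1 satisfies $\limsup\mathbb E_\theta\tau/(T\ell)\le1+\epsilon$.*

*Proof.* For (a), use the first entry of $R$ with $\epsilon=L^{-1/(c+1)}$. For (b), put $\omega=S/(\ell T^2\Delta^2)$. The second entry of $R$, divided by $T\ell$, equals $1/\ell+\omega T\Delta^2+1/(T\Delta)+\omega^{1/3}$. This tends to zero because $T\Delta^2\le2$. ∎

Part (a) attains (1) at every fixed distribution. It also attains (1) along every joint limit with $\log\log(e/\Delta)=o(L)$. Part (b) lets the number of strata grow. In the local regime of Zhang et al., $T$ has order $\Delta^{-2}$. The condition on $S$ then says only that the average number of labels per stratum diverges.

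### 3.2 Many strata make the information bound unattainable

In this subsection $T$ and $\Delta$ are given numbers. Let $\mathcal N(T,\Delta)$ be the infimum, over uniformly $\delta$-correct procedures, of
$$
\sup\{\mathbb E_\theta\tau:\ T^*(\theta)\le T,\ \Delta(\theta)\ge\Delta\}.
$$

**Theorem 2 (The minimax cost of many strata).** *Let two candidates disagree on each of $S$ equally weighted strata, with $S$ even and any $C\ge2$. Suppose that $\delta\le1/20$ and $16/\Delta\le T\le1/\Delta^2$. Then, up to absolute constant factors,*
$$
\mathcal N(T,\Delta)\asymp\min\Big\{TL+S+\Big(\frac{STL^2}{\Delta^2}\Big)^{1/3},\ \ \frac L{\Delta^2}\Big\}.
$$

Up to constants, this range of $T$ contains every characteristic time that these candidates can have at gap $\Delta$. The lower bound holds even for procedures that know $T$ and $\Delta$.

The scale in Corollary 1(b) is therefore the right one. If $T\Delta^2\to0$ and $S/(LT^2\Delta^2)\to\infty$, the minimax cost exceeds $TL$ by a diverging factor. For $T=16/\Delta$, the bound (1) predicts order $L/\Delta$ for every $S$. The true cost has four regimes.

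| Number of strata | Order of the minimax cost |
|---|---|
| $S\le L$ | $L/\Delta$ |
| $L\le S\le L/\Delta^{3/2}$ | $S^{1/3}L^{2/3}/\Delta$ |
| $L/\Delta^{3/2}\le S\le L/\Delta^2$ | $S$ |
| $S\ge L/\Delta^2$ | $L/\Delta^2$ |

### 3.3 An unknown gap costs an iterated logarithm

Farrell (1964) showed that an unknown gap forces an iterated logarithm at a fixed error level. The following version of his argument shows that the two parts of $\ell$ add, each with coefficient one.

**Theorem 3 (The leading term is sharp).** *Let $S=1$ and $K=C=2$. For every $\epsilon>0$ there is $\delta_0>0$ with the following property. For all $\delta\le\delta_0$ and $\Delta_0\in(0,1]$, every uniformly $\delta$-correct procedure has a distribution with $\Delta(\theta)\ge\Delta_0$ and*
$$
\mathbb E_\theta\tau\ge(1-\epsilon)\,T^*(\theta)\big(L+\log\log(e/\Delta_0)\big).
$$

### 3.4 How the procedure spends its labels

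A *routine* receives a budget $N$ and a level $z\ge1$. It uses at most $N$ labels and either returns a candidate or abstains. It is *valid* if it returns a wrong candidate with probability at most $e^{-z}$, whatever the budget and distribution.

**Proposition 1 (Fixed budgets).** *Let $\epsilon\le1/100$. There are three valid routines such that routine $i$ returns $*$ with probability at least $1-4\epsilon$ whenever $N\ge\Phi_i(z)$, where*
$$
\begin{aligned}
\Phi_1(z)&=(1+c_1\epsilon)Tz+\kappa TS\log(2S),\\
\Phi_2(z)&=(1+c_1\epsilon)Tz+\kappa\big[T+S+z/\Delta+(STz^2/\Delta^2)^{1/3}\big],\\
\Phi_3(z)&=\kappa z/\Delta^2 .
\end{aligned}
$$
*Here $\kappa=(\epsilon^{-1}\log2K)^{c_2}$, and $c_1,c_2$ are absolute constants.*

The first routine learns every stratum accurately. The second tolerates badly underestimated variances in many strata and controls only their total effect. This produces the cube root. The third samples in proportion to the weights.

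To obtain a stopping rule, we increase the budget slowly and rehearse each routine a small number of times. A much larger set of confirming runs starts only after a rehearsal succeeds. Budgets that are too small then waste only an $O(\epsilon)$ fraction of the final cost.

## 4 Conclusion

The characteristic time measures the cost of checking a choice once the informative strata are known. Finding those strata has its own cost, and we have determined its order for two candidates. Below the resulting threshold, the information constant remains attainable as the gap, the error probability and the number of strata vary together.

Our lower bounds are worst-case statements over classes of distributions. We have not optimized the factor $\kappa$, and the guarantees concern independent queries rather than a finite pool.

## References

- R. Agrawal (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*. arXiv:1904.02291.
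- P. M. Aronow, N. Kallus and P. Lopatto (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- A. Carpentier and R. Munos (2012). Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095.
- L. Chen, A. Gupta, J. Li, M. Qiao and R. Wang (2017). Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*.
- H. Chernoff (1959). Sequential design of experiments. *Annals of Mathematical Statistics*.
- R. Degenne, W. M. Koolen and P. Ménard (2019). Non-asymptotic pure exploration by solving games. *NeurIPS*.
- R. Degenne and G. Serré (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
- R. H. Farrell (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*.
- T. Fiez, L. Jain, K. Jamieson and L. Ratliff (2019). Sequential experimental design for transductive linear bandits. *NeurIPS*.
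- A. Garivier and E. Kaufmann (2016). Optimal best arm identification with fixed confidence. *COLT*.
- S. Hait (2026). Target-aware sequential inference: pooled versus stratified anytime-valid designs. arXiv:2609.37873.
- C. A. R. Hoare (1961). Algorithm 65: Find. *Communications of the ACM*.
- J. Neyman (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society*.
- R. Poiani, M. Bernasconi and A. Celli (2025). Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475.
- Y. Russac, C. Katsimerou, D. Bohle, O. Cappé, A. Garivier and W. M. Koolen (2021). A/B/n testing with control in the presence of subpopulations. *NeurIPS*.
- M. Simchowitz, K. Jamieson and B. Recht (2017). The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*.
- J. V. Spertus, M. Sridhar and P. B. Stark (2024). Sequential stratified inference for the mean. arXiv:2409.06680.
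- I. Waudby-Smith and A. Ramdas (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B*.
- J. Zhang, X. Wen, L. Li and Y. Chen (2026). When should we intervene at test time? arXiv:2610.37658.

## A Notation and organization of the proofs

Appendix B relates information to variance. Appendix C proves Proposition 1. Appendix D proves Theorem 1 and the upper bound in Theorem 2. Appendix E proves the lower bounds.

For an ordered pair $e=(b,a)$ of distinct candidates, a label $Y$ in stratum $s$ gives
$$
X_e=\mathbf1\{p_{sb}=Y\}-\mathbf1\{p_{sa}=Y\}.
$$
Its set of possible values is $\{0\}$, $\{-1,1\}$ or $\{-1,0,1\}$. In each case the uniform law on this set has mean zero.

| Symbol | Meaning |
|---|---|
| $\theta_{s,e},\ d_{s,e},\ \sigma_{s,e}$ | Law, mean and standard deviation of $X_e$ in stratum $s$ |
| $\bar\sigma_e$ | $\sum_s w_s\sigma_{s,e}$ |
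| $V_e(n)$ | $\sum_s w_s^2\sigma_{s,e}^2/n_s$ for $n\in[0,\infty)^S$, with $0/0=0$ |
| $g_e$ | $\Delta_a+\Delta_b$, where $\Delta_*=0$; thus $g_e\ge\Delta$ |
| $h^2(\mu,\nu)$ | $\sum_v(\sqrt{\mu_v}-\sqrt{\nu_v})^2$, which is at most $\operatorname{KL}(\mu\Vert\nu)$ |

In Appendices C and D we take $\epsilon\le1/100$. There $\kappa$ denotes a factor $(\epsilon^{-1}\log2K)^{O(1)}$ that may grow from line to line. All constants in $O(\cdot)$ are absolute.

Besides the inequalities of Hoeffding, Bernstein and Pinsker, we use two facts. Let $\hat\mu$ be the empirical law of $m$ independent draws from a law $\mu$ on at most three points. Agrawal (2020, Theorem I.3) gives
$$
\mathbb E\exp\{t\,m\operatorname{KL}(\hat\mu\Vert\mu)\}\le(1-t)^{-2},\qquad 0\le t<1.\tag{2}
$$
In particular, $\mathbb E\exp\{mh^2(\hat\mu,\mu)/2\}\le4$. For every positive function $Z$, the variational formula for divergence gives
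$$
\operatorname{KL}(\mu\Vert\nu)\ge\mathbb E_\mu\log Z-\mathbb E_\nu(Z-1).\tag{3}
$$

## B Information and paired variance

### B.1 Consequences of the characteristic time

Call a family $(\nu_s)$ of laws on the possible values of $X_e$ *feasible* if $\sum_s w_s\operatorname{mean}(\nu_s)\le0$. Define
$$
I_e(n;\theta)=\inf_{\nu\text{ feasible}}\sum_s n_s\operatorname{KL}(\theta_{s,e}\Vert\nu_s).
$$
Mixing a fraction $t$ of any other law into $\nu_s$ increases the divergence by at most $-\log(1-t)$. Mixing with uniform laws preserves feasibility, so the infimum may be restricted to laws of full support. Hence $I_e$ is nondecreasing, positively homogeneous and upper semicontinuous in $n$.

**Lemma 1.** *Let $W_a$ be the total weight of the strata where $a$ and $*$ disagree.*

*(a) $1/T=\max_q\min_{a\ne*}I_{*a}(q;\theta)$.*

*(b) $1\le W_a/\Delta_a\le T\le2/\Delta^2$ for every $a\ne*$.*

*(c) Let $\epsilon\le1/2$ and $H=T+4/(\epsilon\Delta)$. Some allocation $q^\circ$ satisfies, for all $a\ne*$ and all pairs $e$,*
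$$
V_{*a}(Hq^\circ)\le\frac{\Delta_a^2}{2(1-\epsilon)},\qquad V_e(Hq^\circ)\le g_e^2 .
$$
*Moreover, $\bar\sigma_e\le3\sqrt T\,g_e$.*

*(d) If $K=2$, then $T\le4\bar\sigma^2/\Delta^2+8/\Delta$, where $\bar\sigma$ refers to the only comparison.*

*Proof.* (a) An alternative with best candidate $a$ induces a feasible family for $(*,a)$. Data processing gives one inequality.

Conversely, take a feasible family. Divide the mass of each value among the classes producing it, in proportion to $\theta_s$, or arbitrarily if they have no mass. The resulting class laws have the same divergences and satisfy $A_a\ge A_*$. Mix in a small fraction of a distribution with $A_a>A_*$. Distinct candidates have distinct affine accuracy functions, so a generic choice leaves no ties. The mixture belongs to $\operatorname{Alt}(\theta)$ and has an arbitrarily small excess divergence.

(b) Clearly $\Delta_a\le W_a$. On each disagreement stratum, mix $\theta_{s,*a}$ with the point mass at $-1$, giving the latter weight $\Delta_a/(W_a+\Delta_a)$. This family is feasible. Each divergence is at most $\log(1+\Delta_a/W_a)\le\Delta_a/W_a$, so $T\ge W_a/\Delta_a$. Pinsker's and Jensen's inequalities give $I_{*a}(w;\theta)\ge\Delta_a^2/2$, so $T\le2/\Delta^2$.

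(c) Let $q^*$ attain the maximum in (a). Fix $a$, and suppose that $n\ge Tq^*$ and that $n_s\ge4w_s/(\epsilon\Delta_a)$ on the disagreement strata. We claim that $V=V_{*a}(n)\le\Delta_a^2/(2(1-\epsilon))$.

We may assume $V>\Delta_a^2/2$. On disagreement strata, $\beta_s=\Delta_aw_s/(Vn_s)$ is then at most $\epsilon/2$. Omitting the pair index, define
$$
\nu_s(v)=\theta_s(v)\{1-\beta_s(v-d_s)\}.
$$
This law has mean $d_s-\beta_s\sigma_s^2$, so the weighted mean of the family is zero. For $|u|\le\epsilon$ we have $-\log(1-u)\le u+u^2/(2(1-\epsilon))$. Therefore
$$
1\le I_{*a}(n;\theta)\le\frac{\sum_s n_s\beta_s^2\sigma_s^2}{2(1-\epsilon)}=\frac{\Delta_a^2}{2(1-\epsilon)V},
$$
which proves the claim.

Apply the claim to $Hq^\circ=Tq^*+4w/(\epsilon\Delta)$ to get the first bound. Since $X_{ba}=X_{*a}-X_{*b}$, we have $\sigma_{s,ba}\le\sigma_{s,*a}+\sigma_{s,*b}$. Minkowski's inequality gives the second bound.

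Finally, apply the claim with $\epsilon=1/2$, adding $8w_s/\Delta_a$ to $Tq_s^*$ only on disagreement strata. By (b), $\sum_s n_s\le9T$. Cauchy–Schwarz gives $\bar\sigma_{*a}^2\le V_{*a}(n)\sum_s n_s\le9T\Delta_a^2$. The inequality for standard deviations extends this to all pairs.

(d) Take $n_s=4w_s\sigma_s\bar\sigma/\Delta^2+8w_s/\Delta$. Then $V(n)\le\Delta^2/4$ and $\beta_s=2w_s/(\Delta n_s)\le1/4$. Apply (3) with $Z=1+\beta_s(X-d_s)$, using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Every feasible family satisfies
$$
\sum_s n_s\operatorname{KL}(\theta_s\Vert\nu_s)\ge2-4V(n)/\Delta^2\ge1 .
$$
Hence $T\le\sum_s n_s$. ∎

### B.2 Stability near zero probabilities

The next lemma replaces the assumption that class probabilities are bounded away from zero.

**Lemma 2.** *Let $\epsilon\le1$, and suppose that $h(\theta_{s,e},\theta'_{s,e})\le h$ for all $s$. Then every allocation $q$ satisfies*
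$$
I_e(q;\theta)\le(1+\epsilon)I_e(q;\theta')+216h^2/\epsilon^2 .
$$

*Proof.* Assume $h>0$ and put $t=36h^2/\epsilon^2$. Given a feasible $\nu'$, let $\nu_s=(\nu_s'+3t\,\mathrm{unif})/(1+3t)$, which is also feasible. Fix a stratum and write $\mu,\mu'$ for its two laws. It suffices to show
$$
\operatorname{KL}(\mu\Vert\nu)\le(1+\epsilon)\operatorname{KL}(\mu'\Vert\nu')+6t .
$$

For each value $v$, set $r_v=\mu_v/(\nu'_v+t)$ and $Z_v=(r_v+\epsilon)/(1+\epsilon)$. Then $\operatorname{KL}(\mu\Vert\nu)\le\sum_v\mu_v\log r_v+3t$. Since $\sum_v\nu'_vr_v=1-t\sum_v r_v$, inequality (3) gives
$$
(1+\epsilon)\operatorname{KL}(\mu'\Vert\nu')\ge(1+\epsilon)\sum_v\mu'_v\log Z_v+t\sum_v r_v .
$$
There are at most three values. Dropping the index $v$, it remains to prove
$$
\mu\log r-(1+\epsilon)\mu'\log Z\le t(1+r).\tag{4}
$$

Let $\bar r=\max\{1,r\}$ and $\psi(r)=(1+\epsilon)\log Z-\log r$. We have $\psi(1)=0$ and $\psi'(u)=\epsilon(u-1)/(u(u+\epsilon))$, so $\psi(r)\ge\epsilon(r-1)^2/(4\bar r^2)$. Also $Z\ge\epsilon\bar r/2$ and $\log^2Z\le(Z-1)^2/Z$. Consequently,
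$$
\log^2Z\le\frac{2(r-1)^2}{\epsilon\bar r}\le\min\Big\{\frac{8\bar r\psi(r)}{\epsilon^2},\ \frac{2\bar r}{\epsilon}\Big\}.
$$
The left side of (4) equals $-\mu\psi+(1+\epsilon)(\mu-\mu')\log Z$, where $\mu\psi=0$ if $\mu=0$. Since $|\mu-\mu'|\le2h\sqrt\mu+h^2$, it is at most
$$
-\mu\psi+\frac{4h\sqrt{8\bar r}}{\epsilon}\sqrt{\mu\psi}+\frac{4h^2\bar r}{\epsilon}
\le\frac{32h^2\bar r}{\epsilon^2}+\frac{4h^2\bar r}{\epsilon}\le t\bar r .
$$
This proves (4). ∎

## C Three fixed-budget routines

### C.1 Few strata

Let $m=\lfloor\epsilon N/S\rfloor$, and abstain if $m=0$. Routine 1 has three steps.

1. Draw $m$ labels from each stratum, with empirical laws $\hat\theta$. Choose $(b,\hat q)$ to maximize $\min_{a\ne b}I_{ba}(\hat q;\hat\theta)$.
2. Draw $n_s=m+\lceil(1-3\epsilon)N\hat q_s\rceil$ fresh labels from stratum $s$, with empirical laws $\tilde\theta$.
3. Return $b$ if $I_{ba}(n;\tilde\theta)\ge z':=(z+2S\log(1/\epsilon))/(1-\epsilon)$ for all $a\ne b$. Otherwise abstain.

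The routine uses at most $N$ labels because $S\le\epsilon N$.

**Validity.** Condition on the first sample and suppose that $b\ne*$. The true laws are feasible for $e=(b,*)$, so $I_e(n;\tilde\theta)\le\sum_s n_s\operatorname{KL}(\tilde\theta_{s,e}\Vert\theta_{s,e})$. By (2) with $t=1-\epsilon$, this sum reaches $z'$ with probability at most $\epsilon^{-2S}e^{-(1-\epsilon)z'}=e^{-z}$.

**Success.** Let $N\ge\Phi_1(z)$, so that $m\ge1$. Put $h^2=2\log(8SK^2/\epsilon)/m$ and $u=216h^2/\epsilon^2$. Then $Nu\le\kappa S\log(2S)$. By (2), with probability at least $1-\epsilon$, both empirical laws are within $h$ of the true law for all strata and pairs. Apply Lemma 2 successively from $\theta$ to $\hat\theta$, back to $\theta$, and then to $\tilde\theta$. For all $a\ne b$, this gives
$$
I_{ba}(\hat q;\hat\theta)\ge\frac{1-\epsilon}T-u,\qquad
I_{ba}(\hat q;\theta)\ge\frac{1-2\epsilon}T-2u,\qquad
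I_{ba}(\hat q;\tilde\theta)\ge\frac{1-3\epsilon}T-3u .
$$
The middle bound is positive when $N\ge\Phi_1(z)$, which forces $b=*$. The last bound gives $I_{ba}(n;\tilde\theta)\ge(1-6\epsilon)N/T-3Nu\ge z'$.

### C.2 Many strata: the variance that a pilot misses

Routine 2 uses the parameters
$$
M=\lceil\log_2(K/\epsilon)\rceil\,(1+\lceil\log_2K\rceil),\qquad x=\log(2MK^2/\epsilon),
$$
$$
y=\frac{z+x/\epsilon}{1-4\epsilon},\qquad P=\frac{\epsilon N}{5M+7},\qquad N'=(1-\epsilon)N .
$$
It abstains if $P<S$. Otherwise it draws $m_s=\lceil P(w_s+1/S)\rceil$ labels from stratum $s$, at most $3P$ in total. Let $\hat d_{s,e}$ and $\hat\sigma_{s,e}$ be the mean and standard deviation of the empirical law of $X_e$. Define
$$
\hat V_e(n)=\sum_s\frac{w_s^2\hat\sigma_{s,e}^2}{n_s},\qquad
\tilde V_e(n)=\sum_s\frac{w_s^2\{\sigma_{s,e}^2+(d_{s,e}-\hat d_{s,e})^2\}}{n_s},
$$
$$
u_{s,e}=(\hat\sigma_{s,e}-\sigma_{s,e})^2+(\hat d_{s,e}-d_{s,e})^2,\qquad
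\zeta_e^2=\sum_s\frac{w_s^2u_{s,e}}{m_s}.
$$
The triangle inequality in Euclidean space gives, simultaneously for all $n\ge m$,
$$
\sqrt{V_e(n)}\le\sqrt{\tilde V_e(n)}\le\sqrt{\hat V_e(n)}+\zeta_e,\qquad
\sqrt{\hat V_e(n)}\le\sqrt{V_e(n)}+\zeta_e.\tag{5}
$$

A stratum contributes little to $\zeta_e$ for either of two reasons. Its variance may be small, or it may have many pilot labels. The next lemma takes the geometric mean of these two bounds.

**Lemma 3 (Missed variance).** *With probability at least $1-\epsilon$, every pair satisfies*
$$
\zeta_e^2\le\frac{16\,\bar\sigma_e\sqrt S}{P^{3/2}}+\frac{64x}{P^2}.
$$

*Proof.* Fix $e$ and put $U_s=m_su_{s,e}$. Let $h_s$ be the distance $h$ between the empirical and true laws in stratum $s$. Cauchy–Schwarz gives $|\hat d_s-d_s|\le2h_s$. The representation
$$
\sigma_s=\min_{|c'|\le1}\Big(\sum_v(v-c')^2\theta_s(v)\Big)^{1/2}
$$
gives $|\hat\sigma_s-\sigma_s|\le2h_s$. Thus $U_s\le8m_sh_s^2$, and (2) implies $\mathbb Ee^{U_s/16}\le4$.

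On the other hand, $(\hat\sigma_s-\sigma_s)^2\le\hat\sigma_s^2+\sigma_s^2$ and $\mathbb E[\hat\sigma_s^2+(\hat d_s-d_s)^2]=\sigma_s^2$. Hence $\mathbb EU_s\le2m_s\sigma_s^2$. Since $U_s\le32e^{U_s/32}$, Cauchy–Schwarz yields
$$
\mathbb E[U_se^{U_s/64}]\le\big(\mathbb EU_s\cdot\mathbb E[U_se^{U_s/32}]\big)^{1/2}\le16\sqrt{m_s}\,\sigma_s .
$$

Now $P^2\zeta_e^2=\sum_s\alpha_sU_s$, where $\alpha_s=(Pw_s/m_s)^2\le1$. Because $m_s\ge P/S$, we have $\alpha_s\sqrt{m_s}\le Pw_s/\sqrt{m_s}\le w_s\sqrt{PS}$. Independence and the inequality $e^t\le1+te^t$ give
$$
\mathbb E\exp(P^2\zeta_e^2/64)\le\prod_s\Big(1+\frac{\alpha_s\sqrt{m_s}\,\sigma_s}4\Big)\le\exp\big(\sqrt{PS}\,\bar\sigma_e/4\big).
$$
Markov's inequality and a union bound over pairs complete the proof. ∎

On this event, Lemma 1(c) and $g_e\ge\Delta$ give $\zeta_e\le\zeta g_e$ for all $e$, where
$$
\zeta^2=\frac{48\sqrt{ST}}{\Delta P^{3/2}}+\frac{64x}{\Delta^2P^2}.
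$$
Note that $P\ge N/\kappa$, that $x\le y\le\kappa z$, and that $y\le(1+5\epsilon)z+\kappa$. With $H$ as in Lemma 1(c), the condition $N\ge\Phi_2(z)$ therefore implies
$$
P\ge S,\qquad \zeta\le\frac{\epsilon^2}{4\sqrt y},\qquad P\ge\frac{8xH}{\epsilon^4},\qquad P\ge\frac{8y}{\epsilon^2\Delta},\qquad N'\ge(1+20\epsilon)Hy .\tag{6}
$$
The second requirement is the source of the cube root. The success analysis below assumes (6) and the event of Lemma 3.

### C.3 Many strata: finding the leader and the gaps

A *measurement* with allocation $q$ draws $\lceil m_s+Pq_s\rceil$ fresh labels from stratum $s$, at most $5P$ in total. It estimates each accuracy difference by the weighted stratum means. Its nominal radius for pair $e$ is the observable quantity
$$
r_e(q)=\sqrt{2x\hat V_e(m+Pq)}.
$$
Each centered summand of the estimate is bounded by $2/P$. By Bernstein's inequality, the error is at most $\sqrt{2xV_e(m+Pq)}+2x/P$, except with probability $2e^{-x}$.

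The routine makes at most $M$ measurements. By (5) and (6), with probability at least $1-\epsilon$ they are all *accurate*, meaning that each error is at most $r_e(q)+\epsilon^2g_e$. The same inequalities and Lemma 1(c) give
$$
r_e(q^\circ)\le\sqrt{2x}\,\big(\sqrt{H/P}+\zeta\big)g_e\le\epsilon^2g_e.\tag{7}
$$

**Comparison with a pivot.** Fix a candidate $b$, called the pivot. Write $r_a$ and $g_a$ for the quantities of the pair $(a,b)$. We maintain an estimate $D_a$ of $A_a-A_b$ and a radius $\rho_a$ for each $a\ne b$.

1. Let $q^a$ minimize $r_a$, and let $\bar q$ be the average of these allocations. Measure with $\bar q$ to initialize $D_a$, and set $\rho_a=r_a(\bar q)$.
2. Repeat the following $\lceil\log_2K\rceil$ times. Call $a$ *open* if $\rho_a>\epsilon|D_a|$. Order the open candidates by decreasing radius. Take the longest initial segment for which one allocation $q$ has $r_a(q)\le\rho_a/2$ for all its members. Measure with $q$. For those members, replace $D_a$ by the new estimate and halve $\rho_a$.

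**Lemma 4.** *If the measurements are accurate, the final estimates satisfy $|D_a-(A_a-A_b)|\le2\epsilon(\Delta_a+\Delta_b)$.*

*Proof.* The error of $D_a$ is always at most $\rho_a+\epsilon^2g_a$. Since $\bar q\ge q^a/K$, inequality (7) shows that initially $\rho_a\le\sqrt K\epsilon^2g_a$.

Suppose that $a$ is open and $\rho_a\ge\epsilon\Delta_b$. Then
$$
g_a\le2\Delta_b+|A_a-A_b|\le3\rho_a/\epsilon+\rho_a+\epsilon^2g_a ,
$$
so $g_a\le4\rho_a/\epsilon$. By (7), $r_a(q^\circ)\le4\epsilon\rho_a\le\rho_a/2$. Such candidates form an initial segment of the order, and $q^\circ$ serves all of them. Their radii are therefore halved.

Radii never increase, and a candidate that is not open is never updated again. At the end, one of three cases holds.

- The radius was halved in every round. Then $\rho_a\le\epsilon^2g_a$.
- We have $\rho_a<\epsilon\Delta_b$. Then $\rho_a\le\epsilon g_a$.
- The candidate is not open. Then $\rho_a\le\epsilon(g_a+\rho_a+\epsilon^2g_a)$, so $\rho_a\le1.1\epsilon g_a$.

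In each case the error is at most $2\epsilon g_a$. ∎

**Choice of pivots.** Let $B$ initially contain all candidates. Draw a pivot $b$ uniformly from $B$ and compare it with every other candidate. If all $D_a$ are negative, finish with leader $b$ and gap estimates $\hat\Delta_a=-D_a$. Otherwise replace $B$ by
$$
\big\{a\in B\setminus\{b\}:\ D_a\ge\tfrac12\max\nolimits_{a'\ne b}D_{a'}\big\}
$$
and repeat. Abstain if $B$ becomes empty or if $\lceil\log_2(K/\epsilon)\rceil$ pivots have not produced a leader.

Suppose the measurements are accurate. If $b=*$, Lemma 4 shows that the search finishes with
$$
|\hat\Delta_a-\Delta_a|\le2\epsilon\Delta_a\qquad\text{for all }a\ne*.\tag{8}
$$
If $b\ne*$, it gives $(1-2\epsilon)\Delta_b\le D_*\le\max_aD_a\le(1+2\epsilon)\Delta_b$. The search then continues and retains $*$. Every candidate with $\Delta_a\ge\Delta_b$ has $D_a\le4\epsilon\Delta_b$ and is removed.

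Let $Y_j$ be the size of $B$ after $j$ pivots if the search has not finished and all measurements so far are accurate. Otherwise set $Y_j=0$. On average, fewer than half of the members of $B$ have a smaller gap than a uniform pivot. Hence $\mathbb EY_j\le K2^{-j}$. The probability that the search is accurate but unfinished after its last pivot is thus at most $\epsilon$.

### C.4 Many strata: confirming the leader

Given the leader $b$, choose $q$ to minimize $\max_{a\ne b}\hat V_{ba}(m+N'q)/\hat\Delta_a^2$. Put
$$
n_s=\lceil m_s+N'q_s\rceil,\qquad\gamma_a=2y/\hat\Delta_a,\qquad\beta_{s,a}=\gamma_aw_s/n_s .
$$
Abstain if some $\beta_{s,a}$ exceeds $\epsilon/2$. Otherwise draw $n_s$ fresh labels from stratum $s$. For each $a\ne b$, let $X_{s,i}$ be the resulting values of $X_{ba}$, and compute
$$
\Lambda_a=\sum_s\sum_{i\le n_s}\Big[\beta_{s,a}\hat d_{s,ba}+\log\big\{1+\beta_{s,a}(X_{s,i}-\hat d_{s,ba})\big\}\Big].
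$$
Return $b$ if every $\Lambda_a$ is at least $z$, and abstain otherwise. The whole routine uses at most $3P+5MP+(N'+4P)=N$ labels.

**Validity.** Condition on all earlier data. The inequality $1+t\le e^t$ gives
$$
\mathbb Ee^{\Lambda_a}\le\exp\Big(\sum_s n_s\beta_{s,a}d_{s,ba}\Big)=e^{\gamma_a(A_b-A_a)}.
$$
If $b\ne*$, take $a=*$ and apply Markov's inequality. The probability of returning $b$ is at most $e^{-z}$. This argument does not require accurate pilot estimates.

**Success.** Suppose that $b=*$ and that (8) holds. By (6), $\beta_{s,a}\le2y/((1-2\epsilon)\Delta P)\le\epsilon/2$. Use (5), compare the chosen allocation with $q^\circ$, and use (5) again. With Lemma 1(c) and (6), this gives
$$
\frac{\sqrt{\tilde V_{*a}(n)}}{\hat\Delta_a}\le\frac1{1-2\epsilon}\bigg(\sqrt{\frac H{2(1-\epsilon)N'}}+2\zeta\bigg)\le\frac1{\sqrt{2(1+4\epsilon)y}}.\tag{9}
$$
For $|t|\le\epsilon\le1/100$, Taylor's theorem gives $(1+t)^{-\epsilon}\le1-\epsilon t+\tfrac\epsilon2(1+4\epsilon)t^2$. Multiplying expectations over the fresh labels yields $\mathbb Ee^{-\epsilon\Lambda_a}\le e^{-\epsilon G_a}$, where
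$$
G_a=\gamma_a\Delta_a-\tfrac12(1+4\epsilon)\gamma_a^2\tilde V_{*a}(n).
$$
By (8) and (9),
$$
G_a\ge\frac{2y}{1+2\epsilon}-y\ge(1-4\epsilon)y=z+\frac x\epsilon .
$$
Therefore $\Pr(\Lambda_a<z)\le e^{-x}\le\epsilon/K$. The variance pilot, the measurements, the pivot search and the confirmation each fail with probability at most $\epsilon$. Routine 2 thus succeeds with probability at least $1-4\epsilon$.

### C.5 Proportional sampling

Routine 3 draws $n=\lfloor N\rfloor$ strata independently from $w$ and queries each draw. It abstains if $n=0$. It returns a candidate whose empirical accuracy exceeds all others by more than $r=\sqrt{2(z+\log(K/\epsilon))/n}$, if there is one.

By Hoeffding's inequality, with probability at least $1-\epsilon e^{-z}$, no empirical lead of $*$ falls more than $r$ below its mean. On this event the routine does not return a wrong candidate. It returns $*$ if $\Delta>2r$, which holds when $N\ge\Phi_3(z)$. This completes the proof of Proposition 1. ∎

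## D From fixed budgets to a stopping rule

### D.1 Rehearsal and confirmation

Let $J_0=\lceil\epsilon^{-2}\log(8K/\epsilon^2)\rceil$ and $J=\lceil\epsilon^{-2}\rceil J_0$. Given an initial budget $N_0$, stage $k\ge0$ uses
$$
N_k=(1+\epsilon)^kN_0,\qquad\delta_k=\frac{\epsilon\delta}{2(k+1)^{1+\epsilon}},\qquad z_k=\frac{\log(1/\delta_k)+J}{(1-7\epsilon)J}.
$$
Every run in this stage uses fresh labels, budget $N_k$ and level $z_k$.

1. **Rehearse.** Run each routine $J_0$ times. If no routine returns one candidate in at least a fraction $1-5\epsilon$ of its runs, go to the next stage.
2. **Confirm.** Otherwise take the first such routine and its candidate. Run it $J$ more times. Stop with that candidate if it is returned in at least a fraction $1-7\epsilon$ of these runs. If not, go to the next stage.

A wrong stop at stage $k$ requires at least $(1-7\epsilon)J$ independent wrong returns. By validity, its probability is at most $2^Je^{-(1-7\epsilon)Jz_k}\le\delta_k$. Since $\sum_k\delta_k\le\delta$, the overall error probability is at most $\delta$.

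### D.2 Expected cost

Let $\Phi=\min_i\Phi_i$, and let $k_0$ be the first stage with $N_k\ge\Phi(z_k)$. The function $\Phi$ is nondecreasing and $\Phi(z)/z$ is nonincreasing. Also $z_{k+1}\le(1+\epsilon)z_k$. Hence $N_k\ge\Phi(z_k)$ for all $k\ge k_0$.

**Lemma 5.** *The procedure satisfies $\mathbb E_\theta\tau\le(1+5\epsilon)JN_{k_0}$. In particular, it stops almost surely.*

*Proof.* Call a stage *regular* if its $3K$ rehearsal frequencies, and its confirmation frequency if there is one, are within $\epsilon$ of the corresponding probabilities. By Hoeffding's inequality, a stage is irregular with conditional probability at most $8Ke^{-2\epsilon^2J_0}\le\epsilon^2$.

In a regular stage, a candidate that passes the rehearsal has return probability at least $1-6\epsilon$. Its confirmation therefore stops the procedure. In a regular stage $k\ge k_0$, Proposition 1 ensures that some rehearsal passes.

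At a stage $k\le k_0$, rehearsals cost at most $3\epsilon^2JN_k$. An unsuccessful confirmation has expected cost at most $\epsilon^2JN_k$. At most one confirmation succeeds, and in these stages it costs at most $JN_{k_0}$. Stage $k_0+j$ is reached with probability at most $\epsilon^{2j}$ and costs at most $2JN_{k_0+j}$. Summing gives
$$
\frac{\mathbb E_\theta\tau}{JN_{k_0}}\le1+4\epsilon^2\,\frac{1+\epsilon}\epsilon+2\sum_{j\ge1}\big(\epsilon^2(1+\epsilon)\big)^j\le1+5\epsilon .\qquad∎
$$

### D.3 Proof of Theorem 1

Take $N_0=1$. Then $k_0\ge1$ and $N_{k_0}\le(1+\epsilon)\Phi(z_{k_0})$. Since $z_k\le2+L+\log(k+1)$, the definition of $k_0$ gives
$$
(1+\epsilon)^{k_0-1}\le\Phi_3(z_{k_0})\le\kappa(2+L)(k_0+1)/\Delta^2 .
$$
Taking logarithms yields $k_0+1\le\kappa\log(e/\Delta)\log(e+L)$. Because $\log\log(e+L)\le\epsilon L+\kappa$, it follows that
$$
Jz_{k_0}=\frac{L+\log(2/\epsilon)+(1+\epsilon)\log(k_0+1)+J}{1-7\epsilon}\le(1+O(\epsilon))\,\ell+\kappa .
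$$
In particular, $z_{k_0}\le\kappa\ell$.

Substitute the first estimate into the leading terms of $J\Phi_1$ and $J\Phi_2$. Substitute the second into all other terms, and use $J\le\kappa$. Lemma 5 gives
$$
\mathbb E_\theta\tau\le\min\{(1+O(\epsilon))T\ell+\kappa R,\ \kappa\ell/\Delta^2\}.
$$
Dividing the internal value of $\epsilon$ by a large absolute constant proves the theorem. ∎

### D.4 The upper bound in Theorem 2

Take $\epsilon=1/100$. Set $N_0=\min\{\Phi_2(z_0),\Phi_3(z_0)\}$, evaluated at the given numbers $T$ and $\Delta$. The procedure remains uniformly $\delta$-correct.

These functions are nondecreasing in $T$ and $1/\Delta$, so $k_0=0$ throughout the class. Here $K=2$, $z_0=O(L)$ and $L/\Delta\le TL$. Lemma 5 gives the stated bound. ∎

## E Lower bounds

### E.1 Hiding the noisy strata

Assume the setting of Theorem 2 and write $\mathcal N=\mathcal N(T,\Delta)$. All labels below equal one of the two predictions. Thus $X=\pm1$, with $+1$ favoring candidate 1.

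**Lemma 6.** *Let $f\in(0,1/4]$, $\eta\in(0,1]$ and $\xi\in(0,1/2]$ satisfy*
$$
Sf\xi^2\ge10L,\qquad\eta f\xi\ge\Delta,\qquad128f^2\eta(1-\eta)\le T\Delta^2 .
$$
*Then $\mathcal N\ge L/(2400\,\eta f\xi^2)$.*

*Proof.* Assign the *usual value* $+1$ to the first half of the strata and $-1$ to the second half. Each stratum has a hidden flag. An unflagged stratum always returns its usual value. A flagged stratum returns the opposite value with probability $\eta$.

Under the prior $\Pi_+$, flags are independent. They have probability $f(1-\xi)$ in the first half and $f(1+\xi)$ in the second. The prior $\Pi_-$ exchanges these probabilities. If $U$ is the number of flags in the second half minus the number in the first, then $A_1-A_2=2\eta U/S$.

*The priors favor different candidates.* Under $\Pi_+$, the variable $U$ has mean $Sf\xi$ and variance at most $Sf$. Bernstein's inequality gives $\Pr(U\le Sf\xi/2)\le e^{-Sf\xi^2/10}\le\delta$. The total number of flags exceeds $2Sf$ with probability at most $e^{-Sf/3}\le\delta$.

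Outside these events, $A_1-A_2\ge\Delta$ and $\bar\sigma^2\le16f^2\eta(1-\eta)$. Lemma 1(d) then gives $T^*(\theta)\le T/2+8/\Delta\le T$. So with $\Pi_+$-probability at least $1-2\delta$, the distribution belongs to the class and candidate 1 is best. By symmetry, candidate 2 is best with $\Pi_-$-probability at least $1-\delta$.

*Each label carries little information about the prior.* The procedure's choices depend only on its observations, so the flags stay independent given any history. If a stratum has already shown its unusual value, the two priors predict its next label identically. Suppose instead that it has shown $j\ge0$ usual values. If its prior odds of being flagged are $o$, its next value is unusual with probability
$$
\pi(o)=\eta\,\frac{o(1-\eta)^j}{1+o(1-\eta)^j}.
$$
The larger of the two prior odds exceeds the smaller by a factor of at most
$$
1+\frac{2f\xi}{f(1-\xi)(1-f(1+\xi))}\le1+7\xi .
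$$
The two predictive probabilities obey the same ratio bound, unless both vanish. Both are at most $3/8$, and the smaller is at most $\eta f$. The inequality $\operatorname{kl}(\pi,\pi')\le(\pi-\pi')^2/(\pi'(1-\pi'))$ now bounds the conditional divergence of each label by $80\eta f\xi^2$.

*A correct procedure distinguishes the priors.* Suppose its expected cost is at most $N$ throughout the class. Let $\mathcal E$ be the event that it returns candidate 1 within $10N$ labels. Markov's inequality and correctness give
$$
\Pr\nolimits_+(\mathcal E)\ge(1-2\delta)(9/10-\delta)\ge3/4,\qquad\Pr\nolimits_-(\mathcal E)\le2\delta .
$$
Apply the chain rule and data processing to the first $\lfloor10N\rfloor$ labels. Since $L\ge\log20$,
$$
800N\eta f\xi^2\ge\tfrac34\log\tfrac1{2\delta}-\log2\ge L/3 .\qquad∎
$$

### E.2 The lower bound in Theorem 2

Put $Q=(STL^2/\Delta^2)^{1/3}$. The hypotheses imply $\Delta\le1/16$ and $T\ge256$. We obtain the three terms separately.

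**The information term.** Let $X$ have mean $\sqrt{2/T}\ge\Delta$ in every stratum. Lemma 1(b) gives $T^*(\theta)\le T$. Fair signs form a feasible family with divergence at most $2/T$, so $T^*(\theta)\ge T/2$. By (1), $\mathcal N\ge TL/4$.

**The linear term.** If $S\ge160L$, apply Lemma 6 with $\eta=1$, $f=1/4$ and $\xi=\max\{4\Delta,\sqrt{40L/S}\}$. This gives
$$
\mathcal N\ge\min\{S,L/\Delta^2\}/24000 .
$$
If $S<160L$, the same inequality follows from the information term.

**The cube-root term.** Suppose that $Q\ge2\max\{TL,S\}$. Take
$$
f=\frac{11TL}{128Q},\qquad\eta=\frac{128S}{121Q},\qquad\xi=\frac{11L}{Q\Delta}.
$$
Then $f\le1/4$ and $\eta\le1$. Since $1/\Delta\le T/16$, also $\xi\le1/2$. The definition of $Q$ gives
$$
\eta f\xi=\Delta,\qquad128f^2\eta=T\Delta^2,\qquad Sf\xi^2=\tfrac{1331}{128}L\ge10L .
$$
Lemma 6 yields $\mathcal N\ge Q/26400$.

In this last case $TL+S+Q\le2Q$. Otherwise $TL+S+Q\le4\max\{TL,S\}$, and the first two bounds suffice. ∎

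### E.3 Proof of Theorem 3

Let $\Pr_x$ denote the model in which $X=\pm1$ has mean $x$. For $x\in(0,1]$, the gap is $x$ and the characteristic time is $1/k(x)$, where
$$
k(x)=\operatorname{kl}\big(\tfrac{1+x}2,\tfrac12\big)\in[x^2/2,\ x^2].
$$
Let $\mathcal E$ be the event that the procedure stops and returns candidate 1. For each $t$, the probability $\Pr_x(\mathcal E,\tau\le t)$ is continuous in $x$ and at most $\delta$ for $x<0$. Hence $\Pr_0(\mathcal E)\le\delta$.

Put $\ell_0=L+\log\log(e/\Delta_0)$, which is large when $\delta_0$ is small. Define
$$
J=1+\Big\lfloor\frac{\log(1/\Delta_0)}{\log\ell_0}\Big\rfloor\ge\frac{\log(e/\Delta_0)}{1+\log\ell_0}.
$$
For $1\le j\le J$, let $x_j=\ell_0^{1-j}\ge\Delta_0$ and $t_j=2\ell_0/(\epsilon k(x_j))$. Set $t_0=0$. The events $\mathcal E_j=\mathcal E\cap\{t_{j-1}<\tau\le t_j\}$ are disjoint, so some $j$ satisfies $\Pr_0(\mathcal E_j)\le\delta/J$.

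If $k(x_j)\mathbb E_{x_j}\tau>\ell_0$, there is nothing to prove. Otherwise $\Pr_{x_j}(\tau>t_j)\le\epsilon/2$. For $j\ge2$ we have $k(x_j)/k(x_{j-1})\le2/\ell_0^2$. For every $j$, Pinsker's inequality therefore gives
$$
\Pr\nolimits_{x_j}(\mathcal E,\tau\le t_{j-1})\le\delta+\sqrt{t_{j-1}k(x_j)/2}\le\delta+\sqrt{2/(\epsilon\ell_0)} .
$$
Thus $\Pr_{x_j}(\mathcal E_j)\ge1-\epsilon/2-2\delta-\sqrt{2/(\epsilon\ell_0)}$.

The transcript stopped at $\min\{\tau,\lceil t_j\rceil\}$ has divergence at most $k(x_j)\mathbb E_{x_j}\tau$ from its law under $\Pr_0$. Data processing gives
$$
k(x_j)\mathbb E_{x_j}\tau\ge\Pr\nolimits_{x_j}(\mathcal E_j)\log(J/\delta)-\log2 .
$$
Finally, $\log(J/\delta)\ge\ell_0-\log(1+\log\ell_0)$. The right side above is therefore at least $(1-\epsilon)\ell_0$ when $\delta_0$ is small enough, uniformly in $\Delta_0$. ∎

## F Related work

### F.1 Identification with fixed confidence

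The closest work is Zhang et al. (2026). The model, the paired variances and the use of a pilot followed by fresh confirmation come from that paper. The characteristic time goes back to Chernoff (1959) and Garivier and Kaufmann (2016). Russac et al. (2021) study its analogue for weighted subpopulations. Degenne and Serré (2026) attain the optimal first-order constant in general dominated models, and show that it is the characteristic time on finite alphabets. These guarantees hold as $\delta\to0$ at a fixed instance. We do not claim that limit as new.

Degenne et al. (2019) and Poiani et al. (2025) give finite-confidence bounds for exponential families. The latter keep the means in a compact interior interval, and their remainder includes the fourth power of the number of arms, which correspond to our strata. Theorem 1 allows zero probabilities, and Theorem 2 identifies the necessary dependence on the number of strata.

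Simchowitz et al. (2017) showed that learning an allocation can be costly at moderate confidence. Aronow et al. (2026) resolve the gap-entropy conjecture, which describes such a cost up to constants for unit-variance Gaussian arms. Their noise levels are known, whereas the cost in Theorem 2 comes from unknown stratum means and variances. The repeated designs in Appendix C.3 follow the approach of Chen et al. (2017) and Fiez et al. (2019). The random pivots follow Hoare (1961).

### F.2 Stratified sampling with unknown variances

Neyman (1934) found the optimal allocation for known variances. Carpentier and Munos (2012) showed that the minimax excess of the allocation's variance over Neyman's has order $S^{1/3}n^{-4/3}$ with $n$ samples, up to logarithms. Their lower bound also uses strata with small variances that are hard to distinguish, and it is the nearest precedent for our cube root. Their rate is a worst case over all variances and concerns the allocation. Theorem 2 concerns the stopping time of an arbitrary procedure and gives its joint dependence on characteristic time, gap, confidence and number of strata.

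The statistic in Appendix C.4 is a betting statistic in the sense of Waudby-Smith and Ramdas (2024). Spertus et al. (2024) combine such bets across strata, and Hait (2026) studies pooled and stratified sequential designs with adaptive allocations. We add a finite-sample analysis of the resulting label cost and a matching lower bound.
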